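# Lower Bounds for Division-Free Constraint Dissolving Mappings on Balanced Oblique Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint dissolving approach turns optimization over a manifold into unconstrained optimization by means of a mapping $\mathcal A$. The package CDOpt uses short formulas for $\mathcal A$ on its predefined manifolds and solves a linear system on all others. We show that division-free formulas can become necessarily complicated once a single balance constraint $X^\top w=0$ is added to the oblique manifold in $\mathbb R^{m\times s}$, where $m\ge5$ and $s\ge3$.

For every positive $w$ for which these constraints are feasible and satisfy LICQ, we determine the least degree of a polynomial constraint dissolving mapping. For equal weights and odd $m$ it is exactly $m+2$. For an explicit $w$ whose constraints have condition number at most $24$, the shortest division-free program with rational constants for such a mapping has $2^m$ bits, up to polynomial factors. If arbitrary real constants are free, the number of operations is still not polynomially bounded in the length of $w$, provided that the generalized Riemann hypothesis holds and the polynomial hierarchy does not collapse. In contrast, for fixed $s$, one division and $O(m)$ other operations always suffice. All the lower bounds concern mappings that satisfy the defining identities exactly.

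## 1 Introduction

### 1.1 Problem formulation

To minimize $f$ over a manifold $\mathcal M=\{x: c(x)=0\}$, the constraint dissolving approach [1, 2] minimizes
$$h(x)=f(\mathcal A(x))+\frac\beta2\|c(x)\|^2$$
without constraints. Here $\mathcal A$ is a *constraint dissolving mapping*: it has a locally Lipschitz Jacobian $D\mathcal A$ and satisfies
$$\mathcal A(x)=x,\qquad Dc(x)\,D\mathcal A(x)=0 \tag{1}$$
for all $x\in\mathcal M$. The second identity says that the range of $D\mathcal A(x)$ is tangent to $\mathcal M$.

We study the *balanced oblique manifold*
$$\mathcal M_w=\Big\{X\in\mathbb R^{m\times s}:\ \|x_1\|=\dots=\|x_m\|=1,\ \ \sum_{j=1}^m w_jx_j=0\Big\},$$
where $x_1,\dots,x_m$ are the rows of $X$. It is the space of closed polygons with side lengths $w_j$. For equal weights it is the feasible set of the factorized semidefinite relaxation of graph bisection [3]. Unless stated otherwise, we impose the following.

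**Assumption 1.**
1. $m\ge5$ and $s\ge3$.
2. All $w_j$ are positive, and $2\max_jw_j<\sum_jw_j$.
3. $\sigma(\epsilon):=\sum_jw_j\epsilon_j\neq0$ for every $\epsilon\in\{\pm1\}^m$.

Item 2 is the polygon inequality, which makes $\mathcal M_w$ nonempty. Item 3 is equivalent to the linear independence constraint qualification (LICQ), as Section 2.1 shows.

### 1.2 Existing constructions

The mappings that CDOpt uses for its predefined manifolds are polynomials of degree at most five, except on spheres and oblique manifolds [1, Table 2]. On those, the row-wise cubic $x\mapsto x(3-\|x\|^2)/2$ is also available. For user-defined constraints, CDOpt builds $\mathcal A$ from a linear system, which is much slower in the experiments of [1, Section 7.1].

Later work extends constraint dissolving to more general feasible sets [4, 5] and obtains retractions for intersections as limits of alternating projections [6]. The closest algebraic result is due to Nie [7, Proposition 5.2]. He shows that the Karush–Kuhn–Tucker equations can be solved for the multipliers by a polynomial matrix exactly when the constraints are nonsingular over $\mathbb C$. That proposition gives no degree bound, and we know of no published lower bound on the degree or arithmetic cost of constraint dissolving mappings. This leaves the following question.

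> *If two manifolds have short division-free constraint dissolving mappings and intersect transversally, does their intersection have one too?*

### 1.3 Related lower bounds in proof complexity

Our answer is negative, because a polynomial solution of (1) on $\mathcal M_w$ certifies that $w$ cannot be split into two parts of equal sum. We borrow several ideas from the study of such certificates.

- Degree bounds for the reciprocal of a linear form on the Boolean cube are due to Impagliazzo, Pudlák and Sgall [8] and to Forbes, Shpilka, Tzameret and Wigderson [9]. The latter also give small certificates for small weights.
- Alekseev [10], building on [11], shows that certificates for binary weights must involve exponentially many primes.
- Grochow and Pitassi [12] show that small algebraic certificates lead to Arthur–Merlin protocols for coNP.

These results do not apply directly. Their certificates are identities that can be evaluated on the cube. The identities (1) hold only on $\mathcal M_w$, which contains no collinear configuration, and a program for $\mathcal A$ does not supply the cofactors that would extend them off $\mathcal M_w$. Section 3 provides the tools to bridge this gap.

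### 1.4 Contributions

Under Assumption 1, we prove the following.

- **Exact degree (Theorem 1).** We give a formula for the least degree of a polynomial constraint dissolving mapping. It always lies between $m/2+3$ and $m+3$, and it equals $m+2$ for equal weights. Consequently, for odd $m$, the intersection of the complex oblique manifold with a scaled complex Stiefel manifold in $\mathbb C^{m\times2}$ needs degree at least $2m+1$ (Corollary 1).
- **Exponential length (Theorem 2).** For an explicit, well-conditioned $\mathcal M_w$, division-free programs with rational constants need $\Omega(2^m)$ bits. This is unconditional and tight up to polynomial factors.
- **Superpolynomially many operations (Theorem 3).** With arbitrary real constants, a polynomial bound on the number of operations for all integer $w$ would, under the generalized Riemann hypothesis (GRH), collapse the polynomial hierarchy.
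- **One division suffices (Proposition 1).** For fixed $s$, there is a constraint dissolving mapping that uses one division and $O(m)$ other operations.

The lower bounds extend to every penalty function that is polynomial in the variable and in the coefficients of a linear objective, agrees with that objective on $\mathcal M_w$, and preserves its stationary points (Proposition 3).

### 1.5 Organization

Section 2 fixes notation. Section 3 establishes the algebraic properties of the constraints and gives two constructions. Section 4 treats the degree, Section 5 treats the cost of evaluation, and Section 6 concludes.

## 2 Notations, definitions, and constants

### 2.1 Notations

Over any field we write $\langle x,y\rangle=x^\top y$ and $\|x\|^2=\langle x,x\rangle$. The all-ones vector is $e$ and the first unit vector is $e_1$. Put
$$c_j=\|x_j\|^2-1\quad(j\le m),\qquad S=(c_{m+1},\dots,c_{m+s})=\sum_jw_jx_j .$$
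A linear relation among the rows of $Dc(X)$ is a pair $(\mu,\lambda)$ with
$$2\mu_jx_j+w_j\lambda=0\qquad(j=1,\dots,m). \tag{2}$$
On $\mathcal M_w$, a nonzero relation forces $x_j=\epsilon_jx_1$ for some signs $\epsilon_j$, and hence $\sigma(\epsilon)=0$. Conversely, at the *collinear point* $X_\epsilon$ with rows $\epsilon_je_1$,
$$c(X_\epsilon)=(0,\ \sigma(\epsilon)e_1),\qquad\text{and}\qquad \mu_j=w_j\epsilon_j,\ \ \lambda=-2e_1\ \text{ solves (2).} \tag{3}$$

We denote by $\hat c_l$ the leading form of $c_l$, by $\mathcal I$ the ideal generated by $c$, and by $Y$ the complex zero set of $c$. The symbol $\equiv$ means entrywise congruence modulo $\mathcal I$.

### 2.2 Definitions

A *division-free program* starts from the entries of $X$ and finitely many constants, and performs a sequence of additions, subtractions and multiplications. Intermediate results may be reused. Its *size* is the number of operations. If the constants are rational, its *length* is the number of bits needed to write it down, with numerators and denominators in binary. The program may depend on $w$ in any way.

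**Remark 1.** It suffices to prove the lower bounds for $s=3$. Set the last $s-3$ columns of the input to zero and discard those columns of the output. This preserves (1), does not increase the degree or the size, and introduces no constant other than $0$.

### 2.3 Constants

Every function on $\{\pm1\}^m$ is represented by a unique multilinear polynomial, whose degree we call the degree of the function. Set
$$W=\sum_jw_j,\qquad \kappa(w)=\max_{1\le i\le m}\ \deg\frac{\epsilon_i}{\sigma(\epsilon)} .$$

## 3 Theoretical properties

In Sections 3.1 and 3.2 we take $s=3$ and $m\ge5$, and we assume only that all $w_j$ are nonzero. We use three standard facts [13, Chapters 17–18].

- **(F1)** If $N$ forms of positive degree in $N$ variables have no nonzero common zero over the algebraic closure, then every subfamily is a regular sequence.
- **(F2)** If $g$ is a regular sequence and $a^\top g=0$, then $a=\Omega g$ for a skew-symmetric polynomial matrix $\Omega$. For a homogeneous relation, the entries of $\Omega$ can be taken homogeneous of the matching degrees.
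- **(F3)** A complete intersection over $\mathbb C$ whose Jacobian drops rank only in codimension at least two is normal. If it is also connected, its defining ideal is prime.

### 3.1 Properties of the constraints

For a matrix with $r\ge3$ rows, let $\pi(X)$ consist of the $2r-3$ entries
$$x_{11},\ x_{22},\ x_{33},\qquad x_{j2},\ x_{j3}\quad(4\le j\le r).$$

**Lemma 1.** *Over a field of characteristic other than $2$, let $r\ge3$ and $w_1,\dots,w_r\ne0$. The equations $\|x_1\|^2=\dots=\|x_r\|^2=0$, $\sum_{j\le r} w_jx_j=0$ and $\pi(X)=0$ force $X=0$. In particular, the first $r+3$ forms are a regular sequence.*

*Proof.* Work over the algebraic closure. For $j\ge4$ we get $x_{j1}^2=0$, so $x_j=0$. The first three rows are multiples of $(0,1,\iota_1)$, $(\iota_2,0,1)$ and $(1,\iota_3,0)$, where $\iota_k^2=-1$. These vectors have determinant $1+\iota_1\iota_2\iota_3$, which is nonzero because $(\iota_1\iota_2\iota_3)^2=-1\ne1$. The linear equation then gives $x_1=x_2=x_3=0$. There are $3r$ forms in all, so (F1) applies. ∎

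**Lemma 2.** *Over a field of characteristic other than $2$ in which all $w_j\neq0$:*

*(a) every $F\in\mathcal I$ can be written as $\sum_la_lc_l$ with $\deg(a_lc_l)\le\deg F$;*

*(b) if $a^\top c=0$, then $a=\Omega c$ for a skew-symmetric polynomial matrix $\Omega$.*

*Proof.* Suppose $F=a^\top c$ and $d=\max_l\deg(a_lc_l)>\deg F$, where $\deg0=-\infty$. Let $\hat a_l$ be the part of $a_l$ of degree $d-\deg c_l$. Then $\hat a^\top\hat c=0$, so $\hat a=\Omega\hat c$ by Lemma 1 and (F2). Replacing $a$ by $a-\Omega c$ keeps $F$ and lowers $d$. Repeating this proves (a), and the case $F=0$ proves (b). ∎

**Lemma 3.** *Over $\mathbb C$, the ideal $\mathcal I$ is prime, $\dim Y=2m-3$, and $\pi:Y\to\mathbb C^{2m-3}$ is surjective. Under Assumption 1, $\mathcal M_w$ is Zariski dense in $Y$.*

*Proof.* For any $\xi$, the $3m$ equations $c(X)=0$, $\pi(X)=\xi$ have a common zero in $\mathbb P^{3m}$. By Lemma 1 they have none at infinity. So every fiber of $\pi$ on $Y$ is nonempty and finite, which gives surjectivity and the dimension.

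The cone $\{\hat c=0\}$ is a complete intersection of dimension $2m-3$. Where its Jacobian drops rank, (2) has a nonzero solution, and there are two cases.

- If $\lambda=0$, some row $x_j$ vanishes. By Lemma 1 with $r=m-1$, such points form a set of dimension $2m-5$.
- If $\lambda\ne0$, then $x_j=t_j\lambda$ for all $j$, with $\|\lambda\|^2=0$ and $w^\top t=0$. Such points form a set of dimension at most $1+(m-1)\le2m-5$.

A cone is connected, so the ideal $(\hat c)$ is prime by (F3).

Suppose $FG\in\mathcal I$ with $F,G\notin\mathcal I$. Choose $F$ and $G$ of least degree in their classes modulo $\mathcal I$. Their leading forms then lie outside $(\hat c)$. By Lemma 2(a) the product of these forms lies in $(\hat c)$, a contradiction. Hence $\mathcal I$ is prime.

Under Assumption 1, $\mathcal M_w$ is a nonempty real algebraic manifold of dimension $2m-3$. Its complex Zariski closure has the same dimension, so it equals $Y$. ∎

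### 3.2 Properties of $\mathcal A$

By Lemma 3, under Assumption 1 every polynomial constraint dissolving mapping satisfies (1) on all of $Y$.

**Lemma 4.** *Let $\mathcal A$ be a complex polynomial mapping that satisfies (1) on $Y$. Then $X-\mathcal A(X)=V(X)c(X)$ for a polynomial $3m\times(m+3)$ matrix $V$, and every such $V$ satisfies*
$$Dc\;V\equiv I_{m+3}. \tag{4}$$
*Moreover, $\sigma(\epsilon)\neq0$ for every $\epsilon\in\{\pm1\}^m$.*

*Proof.* Since $\mathcal I$ is prime, it contains every polynomial that vanishes on $Y$. This gives $V$. On $Y$ we have $D\mathcal A=I-V\,Dc$, and therefore
$$0=Dc\,D\mathcal A=(I-Dc\,V)\,Dc .$$
The prime ideal $\mathcal I$ has codimension $m+3$, so $Dc$ has full row rank on a dense subset of $Y$. This proves (4). If $\sigma(\epsilon)=0$, then (3) shows that $X_\epsilon\in Y$ and that $Dc(X_\epsilon)$ has dependent rows, contradicting (4). ∎

The next lemma extends a tangency condition from $Y$ to the whole oblique manifold without raising the degree.

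**Lemma 5.** *Let $b$ be a polynomial vector of degree at most $d$, where $d$ is odd. Suppose that $b(-X)=-b(X)$ and $\langle x_j,b\rangle\equiv0$. Then there is $b'\equiv b$ of degree at most $d$ such that $\langle x_j,b'\rangle$ is a multiple of $c_j$.*

*Proof.* Let $\hat b$ be the part of $b$ of degree $d$. By Lemma 2(a) there is a homogeneous identity
$$\langle x_j,\hat b-\alpha x_j\rangle=\sum_{l\ne j}\alpha_l\hat c_l ,$$
where $l$ ranges over $1,\dots,m+3$. The sequence $x_{j1},x_{j2},x_{j3},(\hat c_l)_{l\ne j}$ is regular, by Lemma 1 with $r=m-1$. So (F2) gives
$$\hat b=\alpha x_j+\Omega x_j+\sum_{l\ne j}\hat c_lz_l,$$
where $\Omega$ is skew-symmetric and every term is homogeneous of degree $d$.

Now $\hat c_l\equiv1$ for $l\le m$, and $\hat c_l\equiv0$ for $l>m$. Also $\deg(b-\hat b)\le d-2$, because $b$ is odd. Hence
$$b\equiv\alpha x_j+\Omega x_j+y\qquad\text{with }\deg y\le d-2 .$$
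Taking the inner product with $x_j$ gives $\alpha\equiv-\langle x_j,y\rangle$. Put $b'=\Omega x_j+y-\langle x_j,y\rangle x_j$. Then $b'\equiv b$, $\deg b'\le d$, and $\langle x_j,b'\rangle=-\langle x_j,y\rangle c_j$. ∎

### 3.3 Two constructions

We return to Assumption 1, with any $s\ge3$.

**Lemma 6.** *Suppose that polynomial vectors $b_{ij}$ satisfy*
$$x_i=\sum_jb_{ij},\qquad\langle x_j,b_{ij}\rangle=0\qquad\text{on }\mathcal M_w. \tag{5}$$
*Let $\mathcal P(X)=X-ww^\top X/\|w\|^2$, and let $\mathcal B$ have the rows*
$$\mathcal B_j(X)=x_j-\frac12c_jx_j+\frac1{2w_j}\sum_{i=1}^mw_ic_ib_{ij}.$$
*Then $\mathcal B\circ\mathcal P$ is a constraint dissolving mapping.*

*Proof.* Both mappings fix $\mathcal M_w$ pointwise. Let $X\in\mathcal M_w$, and let $H$ be in the range of $\mathcal P$, so that $\sum_jw_jh_j=0$. With $\theta_i=\langle x_i,h_i\rangle$,
$$D\mathcal B_j(X)[H]=h_j-\theta_jx_j+w_j^{-1}\sum_iw_i\theta_ib_{ij}.$$
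By (5), this vector is orthogonal to $x_j$, and the $w$-weighted sum over $j$ vanishes. So $D\mathcal B(X)[H]$ is tangent to $\mathcal M_w$. ∎

**Proposition 1.** *For fixed $s$, the manifold $\mathcal M_w$ has a smooth rational constraint dissolving mapping that is computed with one division and $O(m)$ other operations from the constants $1,\frac12,w_1,\dots,w_m$.*

*Proof.* Put $T_j=\|x_j\|^2I_s-x_jx_j^\top$ and $G=\sum_jw_j^2T_j$. Define the mappings $\mathcal N$ and $\mathcal R$ by their rows
$$\mathcal N_j(X)=x_j-\frac12c_jx_j,\qquad \mathcal R_j(X)=x_j-\frac{w_jT_j\operatorname{adj}(G)\,S}{\det G+\|c\|^2}.$$
The matrix $G$ is positive semidefinite. It is definite on $\mathcal M_w$, where the rows are not all parallel. So the denominator is positive everywhere, and both mappings fix $\mathcal M_w$ pointwise.

At $X\in\mathcal M_w$, every $H$ in the range of $D\mathcal N$ has $h_j\perp x_j$. For such $H$,
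$$D\mathcal R_j(X)[H]=h_j-w_jT_jG^{-1}\sum_iw_ih_i .$$
This vector is orthogonal to $x_j$, and the weighted sum over $j$ vanishes. Thus $\mathcal R\circ\mathcal N$ satisfies (1). The operation count follows from the formulas. ∎

## 4 The least degree

**Theorem 1.** *Under Assumption 1, the least degree of a polynomial constraint dissolving mapping for $\mathcal M_w$ is exactly $\kappa(w)+3$, and $m/2\le\kappa(w)\le m$. For $w=e$ and odd $m\ge5$, the least degree is $m+2$.*

*Proof.* **Lower bound.** Let $s=3$ and let $\mathcal A$ be a polynomial constraint dissolving mapping. Fix $i\le m$. By Lemma 2(a), we can choose $V$ in Lemma 4 so that its $i$-th column $a=(a_1,\dots,a_m)$ has degree at most $\deg\mathcal A-2$. By (4),
$$2\langle x_j,a_j\rangle\equiv\delta_{ij},\qquad\sum_jw_ja_j\equiv0 .$$
The ideal $\mathcal I$ is invariant under $X\mapsto-X$, so we may replace $a$ by its odd part. That part is nonzero, and its degree $d$ is odd with $1\le d\le\deg\mathcal A-2$.

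The vectors $b_j=\delta_{ij}x_i-2a_j$ satisfy $\langle x_j,b_j\rangle\equiv0$ and $\sum_jw_jb_j\equiv w_ix_i$. Let $b_j'$ be given by Lemma 5. The vector $w_ix_i-\sum_jw_jb_j'$ has degree at most $d$ and entries in $\mathcal I$. Applying Lemma 2(a) to its first entry gives
$$w_ix_{i1}-\sum_jw_j\langle e_1,b'_j\rangle=\sum_{l\le m}\alpha_lc_l+\langle R,S\rangle,\qquad\deg R\le d-1 .$$
Evaluate this identity at $X_\epsilon$. There $c_1=\dots=c_m=0$, and $b_j'$ is orthogonal to $x_j=\pm e_1$. We obtain
$$w_i\epsilon_i=R_1(X_\epsilon)\,\sigma(\epsilon).$$
Hence $\deg(\epsilon_i/\sigma)\le d-1\le\deg\mathcal A-3$ for every $i$.

**Upper bound.** Write $\kappa=\kappa(w)$. Let $U$ be the space of polynomial vectors that agree on the oblique manifold with some sum $\sum_jb_j$, where $\deg b_j\le\kappa+1$ and $\langle x_j,b_j\rangle=0$ identically. For a word $J=(j_0,\dots,j_{2r})$ with $2r\le\kappa$, set
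$$[J]=x_{j_0}\langle x_{j_1},x_{j_2}\rangle\cdots\langle x_{j_{2r-1}},x_{j_{2r}}\rangle .$$
Exchanging $j_0$ with another letter changes $[J]$ by a polynomial multiple of a vector
$$x_k\langle x_l,x_j\rangle-x_l\langle x_k,x_j\rangle,$$
which is orthogonal to $x_j$. These exchanges generate all permutations. So $[J]$ modulo $U$ does not depend on the order of the letters. Two equal letters can be moved into the same inner product and then deleted.

It follows that $\epsilon_{j_0}\cdots\epsilon_{j_{2r}}\mapsto[J]+U$ is a well-defined linear map on the odd functions on the cube of degree at most $\kappa+1$.

The function $\epsilon_i/\sigma$ is even, so it equals $\sum_T\gamma_T\prod_{j\in T}\epsilon_j$, summed over sets $T$ of even size at most $\kappa$. Apply the linear map to $\epsilon_i=\sigma\cdot(\epsilon_i/\sigma)$. This gives
$$x_i-S\sum_T\gamma_Tg_T\in U,$$
where $g_T$ is the product of inner products over a fixed pairing of $T$. Since $S=0$ on $\mathcal M_w$, we obtain (5) with $\deg b_{ij}\le\kappa+1$. Lemma 6 then yields a mapping of degree at most $\kappa+3$.

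**The value of $\kappa$.** The remaining calculations follow [8, 9]. Clearly $\kappa\le m$. Suppose that $q=\epsilon_i/\sigma$ has degree $k<m/2$. The degree-$(k+1)$ part of $\sigma q$ is obtained from the degree-$k$ part of $q$ by the inclusion matrix of $k$-sets in $(k+1)$-sets, up to invertible diagonal scalings. This matrix is injective for $k<m/2$ [14]. So $\sigma q=\epsilon_i$ has degree $k+1$, and $q$ is constant. That is impossible, since all $w_j\ne0$.

Finally, let $w=e$ with $m$ odd. Then $\kappa\le m-1$, because $\kappa$ is even. The coefficient of $\prod_{j\ne i}\epsilon_j$ in $\epsilon_i/\sigma$ is
$$2^{-m}\sum_{k=0}^m\binom mk\frac{(-1)^k}{m-2k}=-2^{-m-1}\frac{m!}{z(z+1)\cdots(z+m)}\bigg|_{z=-m/2}\neq0,$$
by partial fractions. Hence $\kappa=m-1$. ∎

**Remark 2.** Some restriction on $m$ is needed. For $m=3$ and $w=e$, the manifold is an injective linear image of a Stiefel manifold. It therefore has a cubic mapping, although $\kappa+3=5$.

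Theorem 1 also applies to an intersection of two nonlinear manifolds from CDOpt's list, each of which has a cubic mapping. Consider the unit-norm tight frames
$$\mathcal F_m=\Big\{Z\in\mathbb C^{m\times2}:\ \operatorname{diag}(ZZ^H)=e,\ \ Z^HZ=\tfrac m2I_2\Big\}.$$

**Corollary 1.** *For odd $m\ge5$, the set $\mathcal F_m$ is a manifold and has constraint dissolving mappings that are polynomial in $\operatorname{Re}Z$ and $\operatorname{Im}Z$. All of them have degree at least $2m+1$.*

*Proof.* We use the correspondence between frames and polygons of [15]. Apply to each row the Hopf map
$$\eta(u,v)=\big(|u|^2-|v|^2,\ 2\operatorname{Re}u\bar v,\ 2\operatorname{Im}u\bar v\big).$$
It maps onto $\mathbb R^3$, and it satisfies $\|\eta(z)\|=|z|^2$ and $D\eta\,D\eta^\top=4|z|^2I_3$, where $|z|$ is the Hermitian norm. Hence $\mathcal F_m=\eta^{-1}(\mathcal M_e)$, with $s=3$, is a manifold. If $\mathcal A_0$ is a polynomial constraint dissolving mapping for $\mathcal M_e$, then
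$$Z\mapsto Z+\tfrac14D\eta(Z)^\top\big[\mathcal A_0(\eta(Z))-\eta(Z)\big]$$
is one for $\mathcal F_m$.

Conversely, let $\mathcal A$ be one for $\mathcal F_m$, of degree $d$. The polynomial
$$\Phi(Z)=\eta(Z)+D\eta(Z)[\mathcal A(Z)-Z]$$
has degree at most $d+1$. On $\mathcal F_m$ it equals $\eta$, and the range of $D\Phi=D\eta\,D\mathcal A$ is tangent to $\mathcal M_e$. Both properties survive averaging $\Phi$ over independent phase rotations of the rows.

The average is a polynomial in the entries of the matrices $z_jz_j^H$. So it equals $\Psi(X,\rho)$, where $X=\eta(Z)$, $\rho_j=\|x_j\|$, and $\Psi$ is a polynomial of degree at most $(d+1)/2$. Since $D\eta$ is surjective, the mapping $X\mapsto\Psi(X,\rho)$ satisfies (1) on $\mathcal M_e$. It has the same values and first derivatives there as
$$\Psi(X,e)+\frac12\sum_{j\le m}c_j\,\partial_{\rho_j}\Psi(X,e).$$
This polynomial has degree at most $(d+3)/2$. Theorem 1 gives $(d+3)/2\ge m+2$. ∎

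## 5 The cost of evaluation

### 5.1 The length of a division-free program

The *denominator* of an algebraic number $\alpha$ is the least positive integer $k$ for which $k\alpha$ is an algebraic integer. For rational $\alpha$ this is the usual denominator.

**Proposition 2.** *Let $w$ be an integer vector satisfying Assumption 1. Let $\ell$ be an odd prime that divides some $\sigma(\epsilon)$ and no $w_j$. If a division-free program with algebraic constants computes a constraint dissolving mapping for $\mathcal M_w$, then $\ell$ divides the denominator of one of its constants.*

*Proof.* Suppose not, and take $s=3$. Let $\mathbb K$ be the number field generated by the constants. Let $\mathcal O\subset\mathbb K$ be the discrete valuation ring at a prime above $\ell$, with uniformizer $\varpi$. All the constants lie in $\mathcal O$, and hence so do the coefficients of $\mathcal A$.

We claim that every $F\in\mathcal I\cap\mathcal O[X]$ is a combination of the $c_l$ with cofactors in $\mathcal O[X]$. By linear algebra, the cofactors can be taken in $\mathbb K[X]$. So $\varpi^kF=a^\top c$ with $a$ over $\mathcal O$, and we take $k\ge0$ minimal. If $k\ge1$, then $a^\top c=0$ over the residue field. By Lemma 2(b) over that field, $a=\Omega c+\varpi a'$, with $\Omega$ skew-symmetric and $\Omega,a'$ over $\mathcal O$. Then $\varpi^{k-1}F=a'^\top c$, which contradicts minimality.

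By the claim, we can choose $V$ in Lemma 4 over $\mathcal O$. By the claim again and (4), the entries of $Dc\,V-I$ are combinations of the $c_l$ over $\mathcal O[X]$. Now $\ell$ divides $c(X_\epsilon)$, so
$$Dc(X_\epsilon)V(X_\epsilon)=I\pmod\varpi .$$
But the row relation in (3) is nonzero modulo $\varpi$, a contradiction. ∎

Define
$$w^*=(2^m,\,2^m,\,2^m,\,2^{m-4},\,2^{m-5},\dots,2,\,1).$$
Its signed sums are odd, and it satisfies Assumption 1.

**Theorem 2.** *Let $m\ge5$ and $s\ge3$.*

*(a) With the weights normalized to $2^{-m}w^*$, all singular values of $Dc$ lie in $[1/8,\,3]$ at every point of $\mathcal M_{w^*}$.*

*(b) If a division-free program with algebraic constants computes a constraint dissolving mapping for $\mathcal M_{w^*}$, then the denominators of its constants have $\Omega(2^m)$ bits in total. In particular, such a program with rational constants has length $\Omega(2^m)$.*

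*(c) For every integer $w$ satisfying Assumption 1, some division-free program with rational constants and length $W\cdot\operatorname{poly}(m,s,\log W)$ computes a constraint dissolving mapping. For $w^*$ this length is $2^m\operatorname{poly}(m,s)$.*

*Proof.* (a) After normalization, $w_1=w_2=w_3=1$, $\|w\|\le2$ and $\|x_1+x_2+x_3\|<1/8$. Let $N=Dc^\top(\mu,\lambda)$, whose rows are $2\mu_jx_j+w_j\lambda$. Then
$$\|N\|_F\le2\|\mu\|+2\|\lambda\|\le3\|(\mu,\lambda)\|.$$
Suppose that a unit vector $u$ were within distance $1/5$ of each line $\mathbb Rx_j$, $j\le3$. Each of these $x_j$ would then be within $\sqrt2/5$ of $\pm u$. This would give $\|x_1+x_2+x_3\|\ge1-3\sqrt2/5>1/8$, which is false.

Therefore $\|\lambda\|\le5\|N\|_F$, and $2\|\mu\|\le\|N\|_F+2\|\lambda\|\le11\|N\|_F$. Together these give $\|(\mu,\lambda)\|\le8\|N\|_F$.

(b) The signed sums of $w^*$ include $2^m+k$ for every odd $k$ with $|k|<2^{m-3}$. These are $2^{m-3}$ consecutive odd numbers, so every odd prime $\ell\le2^{m-3}$ divides one of them. No odd prime divides an entry of $w^*$. By Proposition 2, all these primes divide the product of the denominators. Chebyshev's estimate $\sum_{\ell\le x}\log\ell=\Omega(x)$ gives the bound.

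(c) Let $q(t)$ be the multilinear polynomial that equals $1/\sigma$ on the cube. For each $l$, the polynomial $t_lq+(1-t_l^2)\partial_lq$ is multilinear. Hence
$$\sigma(t)q(t)+\sum_lw_l(1-t_l^2)\,\partial_lq(t)=1,$$
because the left side is multilinear and equals $1$ on the cube.

Fix $i$ and substitute $t_l=\langle x_i,x_l\rangle$. On $\mathcal M_w$ we have $\sigma(t)=\langle x_i,S\rangle=0$. Multiplying the identity by $x_i$ gives
$$x_i=\sum_lw_l\,\partial_lq(t)\,\big[(x_i-t_lx_l)+t_l(x_l-t_lx_i)\big].$$
In the bracket, the first term is orthogonal to $x_l$ and the second is orthogonal to $x_i$. This is a decomposition of the form (5), so Lemma 6 applies.

It remains to evaluate $q$. Put $Q_m(\nu)=1/\nu$ for each signed sum $\nu$ of $w$. For each signed sum $\nu$ of $w_1,\dots,w_{l-1}$, put
$$Q_{l-1}(\nu)=\tfrac{1+t_l}2\,Q_l(\nu+w_l)+\tfrac{1-t_l}2\,Q_l(\nu-w_l).$$
Then $q=Q_0(0)$, and each level has at most $W+1$ entries. Finally, $\partial_lq=q|_{t_l=1}-q|_{t_l=0}$, and every constant used has $O(\log W)$ bits. ∎

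### 5.2 The number of operations with arbitrary real constants

Theorem 2 charges for the constants. We now make them free. We use the following published results, in which AM denotes the class of problems with Arthur–Merlin protocols.

- **(F4)** Let a subset of $\mathbb C^N$ be defined by polynomial equations of degree at most $B$. If its image under a linear map is not Zariski dense, then that image lies in a hypersurface of degree at most $B^N$. This follows from the Bézout inequality [16].
- **(F5)** Under GRH, deciding whether integer polynomial equations have a complex solution is in AM [17].
- **(F6)** Arthur–Merlin protocols with a constant number of rounds define AM [18]. If $\mathrm{coNP}\subseteq\mathrm{AM}$, the polynomial hierarchy collapses [19].

**Theorem 3.** *Assume GRH and fix $s\ge3$. Suppose there is a polynomial $P$ such that, for every integer $w$ satisfying Assumption 1, some division-free program with real constants and size at most $P(m+\log W)$ computes a constraint dissolving mapping for $\mathcal M_w$. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy collapses.*

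*Proof.* Take $s=3$ and put $r=2m-3$. Deciding whether positive integers $w_j$ satisfy $\sigma(\epsilon)\ne0$ for all $\epsilon$ is the complement of PARTITION, so it is coNP-complete. Instances with $m\le4$ or $2\max_j w_j\ge W$ are decided directly. For the others we use the following protocol, whose random test points follow an idea of Heintz and Schnorr [20].

1. Merlin sends a program of size $L\le P(m+\log W)$ whose constants are indeterminates $a=(a_1,\dots,a_K)$, with $K\le2L+3m$. It computes a mapping $\mathcal A(X;a)$.
2. Put $B=2^{L+1}$ and $\Delta=B^{K+3m(K+1)}$. Arthur chooses $\xi^0,\dots,\xi^K$ independently and uniformly from $\{1,\dots,10\Delta\}^r$.
3. Using (F5), Merlin proves that there are complex $a,X^0,\dots,X^K$ such that, for every $k$, $\pi(X^k)=\xi^k$ and
$$c(X^k)=0,\qquad\mathcal A(X^k;a)=X^k,\qquad Dc(X^k)\,D_X\mathcal A(X^k;a)=0. \tag{6}$$

The numbers $\xi^k$ have polynomially many bits. Introducing an unknown for each intermediate result and each of its partial derivatives turns (6) into polynomially many quadratic equations. So Arthur runs in polynomial time.

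Suppose that $\sigma$ has no zero on the cube. Merlin sends the program given by the hypothesis and takes $a$ to be its constants. By Lemma 3, the identities (1) hold on all of $Y$, and every $\xi^k$ has a preimage in $Y$. So the system in step 3 is solvable.

Suppose instead that $\sigma(\epsilon)=0$ for some $\epsilon$. Let $Z$ be the set of all $(a,X^0,\dots,X^K)$ that satisfy (6) for every $k$. By Lemma 4, there is no $a\in\mathbb C^K$ for which (1) holds on all of $Y$. Since $Y$ is irreducible of dimension $r$, for each $a$ the points of $Y$ satisfying (1) form a set of dimension at most $r-1$. Therefore
$$\dim Z\le K+(K+1)(r-1)<(K+1)r .$$
The equations (6) have degree at most $B$ in all the unknowns together. By (F4), the tuples $(\xi^k)$ for which step 3 is solvable lie in a hypersurface of degree at most $\Delta$. By the Schwartz–Zippel lemma, Arthur's choice lies there with probability at most $1/10$.

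The protocol is thus complete and sound, and (F6) finishes the proof. ∎

### 5.3 Other penalty functions and other operations

The lower bounds do not depend on the particular form of $h$.

**Proposition 3.** *Let $H(X,C)$ be a polynomial such that, for all $C\in\mathbb R^{m\times s}$:*

*(i) $H(X,C)=\langle C,X\rangle$ for $X\in\mathcal M_w$;*

*(ii) $\nabla_XH(X,C)=0$ whenever $X$ is a stationary point of $\langle C,\cdot\rangle$ on $\mathcal M_w$.*

*Then $\mathcal A(X)=\nabla_CH(X,0)$ is a constraint dissolving mapping. Hence the lower bound of Theorem 1 holds for the degree of $H$ in $X$, and Theorems 2(b) and 3 hold for division-free programs computing $H$.*

*Proof.* Differentiating (i) in $C$ gives $\mathcal A(X)=X$ on $\mathcal M_w$. If $C$ is normal to $\mathcal M_w$ at $X$, then $\nabla_XH(X,tC)=0$ for all $t$, by (ii). Differentiating at $t=0$ gives $D\mathcal A(X)^\top C=0$, which proves (1).

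By the Baur–Strassen theorem [21], a division-free program for $H$ yields one for its gradient. The size grows by at most a constant factor, and the only new constants are integers. ∎

This covers Fletcher-type penalty functions built from the polynomial multiplier expressions of [7].

**Remark 3.** Suppose that a program may also apply smooth scalar functions, such as reciprocals or square roots, to intermediate results that are constant on $\mathcal M_w$. Replacing each such function by its tangent line changes no value and no first derivative on $\mathcal M_w$. So Theorem 3 holds for these programs too.

The reciprocal $1/(1+\|x_j\|^2)$ used in [1, Table 2] becomes $(2-c_j)/4$, whose denominator has no odd prime factor. So Theorem 2(b) also holds for programs that use these reciprocals.

## 6 Conclusion

The oblique manifold has a cubic constraint dissolving mapping, and a linear subspace has a linear one. Under Assumption 1, polynomial mappings for their intersection $\mathcal M_w$ need degree linear in $m$. For the well-conditioned weights $w^*$, every division-free program with rational constants is exponentially long, while one division brings the number of operations down to $O(m)$ for fixed $s$. The short division-free formulas available for CDOpt's predefined manifolds therefore cannot be extended to all transversal intersections of such manifolds with linear subspaces.

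Our bounds concern the exact identities (1) in the given variables. They do not exclude cheap approximate mappings, and they do not show that a large linear system must be solved. Theorem 3 is conditional, and its hard instances may be ill-conditioned. For equal weights, Theorem 2(c) gives programs of polynomial length despite the growing degree. We leave open the least degree in the planar case $s=2$ and its exact value for $\mathcal F_m$.
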